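# Cosmic continuity of variable ordering structures in infinite dimensions and application to convergence of minimal solutions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**
We consider ordering maps whose values are proper, closed, convex and solid cones of a normed space of dimension at least two. Such a map is cosmically continuous if its intersection with the unit ball is upper and lower continuous in the sense of Berge. We prove that a nonconstant cosmically continuous map of this kind exists if and only if the space is separable and reflexive. In that case, these maps approximate uniformly all the cosmically Hausdorff continuous ones, although in infinite dimensions the two classes have only the constant maps in common. As an application, we determine the spaces in which cosmic continuity guarantees the continuity of the oriented distance scalarization and the upper Painlevé-Kuratowski convergence of weak minimal solutions.

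**KEYWORDS**
Variable ordering structure; Cosmic continuity; Reflexivity; Oriented distance; Painlevé-Kuratowski convergence

**AMS CLASSIFICATION**
49J53, 46B10, 54C60, 90C29

## 1. Introduction

In vector optimization with a variable ordering structure (in short, VOS), each point $y$ of the objective space $Y$ carries its own ordering cone $\mathcal K(y)$ [1,2]. Results on scalarization and stability require $\mathcal K$ to depend continuously on $y$, and it is not obvious what this should mean.

Upper continuity in the sense of Berge was used, for instance, in [3]. For cone-valued maps it is very restrictive, since it forces the cones near a point to lie in the closure of the cone at that point. The same is true of Hausdorff upper continuity (see [2, Lemma 3.28] and [4, Proposition 4.1]). The cosmic notions of Luc and Penot [5] avoid this effect by intersecting the cones with the unit ball.

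Huerga, Jiménez, Novo and Vílchez [4] considered the Berge and the Hausdorff versions of this truncation side by side. They are called cosmic continuity and cosmic H-continuity, and for closed cones in finite dimensions they coincide. Assuming that $\mathcal K$ and its complement are cosmically H-continuous, these authors proved in any normed space that the scalarization based on the oriented distance is continuous, and that limits of weak minimal solutions are weak minimal.

It is therefore natural to ask whether truncation also removes the rigidity of the Berge version: *in which spaces can a solid convex cone vary in a cosmically continuous way?* The known obstruction is the compactness property of upper continuous maps due to Choquet [6] (see also [7]). It rules out simple motions, such as translations of a ball in infinite dimensions, but it does not say whether other motions exist. As far as we know, this question has not been studied.

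We show that, for proper closed convex solid cones and $\dim Y\ge2$, the answer is: exactly in the separable reflexive spaces. Thus no variation is possible in $C[0,1]$, $\ell_\infty$ or $L_\infty[0,1]$, the standard spaces with a solid positive cone, whereas in $\ell_2$ any two such cones can be joined. Necessity relies on Choquet's property and on a theorem of Phelps [8]. Sufficiency relies on the renorming theorem of Odell and Schlumprecht [9]. An earlier link between reflexivity and the convex hulls of a ball and an outside point is the drop property [10], which concerns a single body rather than a moving one.

The paper is structured as follows. Section 2 contains the notation and the auxiliary results. In Section 3 we prove two rigidity theorems for general maps with solid convex values. In Section 4 we construct cosmically continuous ordering maps and obtain the main theorem. In Section 5 we apply it to scalarization and to convergence of weak minimal solutions.

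## 2. Preliminaries

Throughout, $X$ and $Y$ are real normed spaces and $\dim Y\ge2$. We write $\mathbb B$ and $\mathbb S$ for the closed unit ball and the unit sphere of $Y$, $B(y,r)$ for an open ball, and $A^c$ for the complement of $A$. A set is solid if it has nonempty interior. It is $r$-separated if any two of its points are at distance at least $r$. We often use that the interior of a solid convex set is dense in it.

**Definition 2.1.** Let $T$ be a metric space. A map $F:T\rightrightarrows Y$ is, at $t\in T$,

(i) upper continuous (u.c.) if every open set containing $F(t)$ contains $F(s)$ for $s$ near $t$;

(ii) lower continuous (l.c.) if every open set meeting $F(t)$ meets $F(s)$ for $s$ near $t$;

(iii) H-u.c. if, for every $\varepsilon>0$, $F(s)\subset F(t)+\varepsilon\mathbb B$ for $s$ near $t$;

(iv) H-l.c. if, for every $\varepsilon>0$, $F(t)\subset F(s)+\varepsilon\mathbb B$ for $s$ near $t$.

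Continuous means (i) and (ii), and H-continuous means (iii) and (iv). If no point is mentioned, the property holds everywhere. We say that $F$ has one of these properties *cosmically* if $t\mapsto F(t)\cap\mathbb B$ has it.

We put $F^c(t)=F(t)^c$. Every u.c. map is H-u.c., and for compact values continuity and H-continuity are equivalent [11, Section 2.5]. The following lemma is classical [6,7].

**Lemma 2.2.** *Let $F$ be u.c. at $t$.*

*(i) If $t_n\to t$ and $z_n\in F(t_n)\setminus F(t)$, then $(z_n)$ has a cluster point in $F(t)$.*

*(ii) For each $\varepsilon>0$ there is a finite set $\Phi\subset Y$ such that $F(s)\subset F(t)\cup(\Phi+\varepsilon\mathbb B)$ for $s$ near $t$.*

*Proof.* If (i) fails, the complement of $\operatorname{cl}\{z_n:n\in\mathbb N\}$ is an open set that contains $F(t)$ and contains no $F(t_n)$. If (ii) fails, we can choose inductively an $\varepsilon$-separated sequence as in (i). □

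Let $\mathcal C(Y)$ be the family of closed convex solid cones $K\neq Y$. For $K,K'\in\mathcal C(Y)$, let $d_{\mathbb B}(K,K')$ be the Hausdorff distance between $K\cap\mathbb B$ and $K'\cap\mathbb B$.

The oriented distance of Hiriart-Urruty is $D(z,A)=d(z,A)-d(z,A^c)$. For $K\in\mathcal C(Y)$, the function $D_K=D(\cdot,K)$ is sublinear and 1-Lipschitz, with $K=\{D_K\le0\}$ and $\operatorname{int}K=\{D_K<0\}$ (see [12,13]). We also recall Rådström's cancellation law [14]: if $A$ is closed and convex and $C+r\mathbb B\subset A+r\mathbb B$, then $C\subset A$.

**Lemma 2.3.** *For $K,K'\in\mathcal C(Y)$ and $z\in Y$, one has $|D_K(z)-D_{K'}(z)|\le3\,d_{\mathbb B}(K,K')\|z\|$.*

*Proof.* Let $\|z\|=1$ and $\delta>d_{\mathbb B}(K,K')$. If $z\notin K$, then $D_K(z)=d(z,K\cap2\mathbb B)$, so $D_{K'}(z)\le D_K(z)+2\delta$.

If $z\in K$, then $r=-D_K(z)\le1$ and $z+r\mathbb B\subset K\cap2\mathbb B\subset K'+2\delta\mathbb B$. For $r>2\delta$, cancellation gives $z+(r-2\delta)\mathbb B\subset K'$, so $D_{K'}(z)\le-r+2\delta$. For $r\le2\delta$ we have $D_{K'}(z)\le\delta\le-r+3\delta$. The result follows by symmetry and homogeneity. □

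Our ordering maps $\mathcal K:Y\rightrightarrows Y$ will satisfy the following condition.

**Assumption A1.** $\mathcal K(y)\in\mathcal C(Y)$ for all $y\in Y$.

For $b\in Y$, the scalarization studied in [2,4] is
$$g_b^{\mathcal K}(y)=D(b,y+\mathcal K(y))=D_{\mathcal K(y)}(b-y).$$
Given $f:X\to Y$ and $S\subset X$, the set $W(f,S)$ of weak minimal solutions consists of the points $x_0\in S$ such that $f(x_0)\notin f(x)+\operatorname{int}\mathcal K(f(x))$ for all $x\in S$. Equivalently, $g^{\mathcal K}_{f(x_0)}(f(x))\ge0$ for all $x\in S$.

## 3. Rigidity of maps with solid convex values

In this section we deal with a general map $F:X\rightrightarrows Y$.

**Assumption A2.** The values of $F$ are closed, convex, solid and different from $Y$.

If such a map is not constant, the interior of one value is not contained in some other value. By restricting $F$ to a segment, we may then suppose that $F$ is defined on $[0,1]$ and that there is an open ball $U$ with
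$$U\subset F(1),\qquad U\cap F(0)=\emptyset. \tag{1}$$
For an infinite cardinal $\kappa$ and $\varepsilon>0$, let $T_{\kappa,\varepsilon}$ be the set of those $t\in[0,1]$ for which $F(t)\cap U$ contains an $r$-separated set of cardinality $\kappa$, for some $r>\varepsilon$.

**Lemma 3.1.** *If $F$ is u.c., (1) holds and $1\in T_{\kappa,\varepsilon}$, then $T_{\kappa,\varepsilon}$ is not open in $[0,1]$.*

*Proof.* Apply Lemma 2.2(ii) with $\varepsilon/2$. For $s$ near $t$ and $r>\varepsilon$, all but finitely many points of any $r$-separated subset of $F(s)$ belong to $F(t)$. Hence $T_{\kappa,\varepsilon}$ is closed. It does not contain $0$, and $[0,1]$ is connected. □

**Theorem 3.2.** *Let $Y$ be infinite dimensional, and let $F$ be u.c. and satisfy Assumption A2. If $F^c$ is H-u.c. or $F$ is H-l.c., then $F$ is constant.*

*Proof.* For closed convex values, if $F$ is H-l.c. then $F^c$ is H-u.c. [4, Proposition 3.8(i)]. So let $F^c$ be H-u.c., and suppose that (1) holds. By Riesz's lemma, $1\in T_{\aleph_0,\varepsilon}$ for some $\varepsilon>0$.

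Let $t\in T_{\aleph_0,\varepsilon}$, and let $A\subset F(t)\cap U$ be infinite and $r$-separated, with $r>\varepsilon$. The convex set $F(t)\cap U$ contains a ball $B(c,\rho)$. Fix $\lambda\in(\varepsilon/r,1)$. The set $A'=\lambda A+(1-\lambda)c$ is $\lambda r$-separated, and
$$A'+B(0,(1-\lambda)\rho)\subset F(t)\cap U.$$
As $F^c$ is H-u.c., we get $A'\subset F(s)$ for $s$ near $t$. Thus $T_{\aleph_0,\varepsilon}$ is open, contrary to Lemma 3.1. □

The case in which $F$ is only continuous requires two further tools. The first is Phelps' theorem [8]. If $E$ is a Banach space and $C\subset E^*$ is convex and weak\* closed, then the points of $C$ at which some nonzero element of $E$ attains its maximum over $C$ are norm dense in the norm boundary of $C$.

The second is an elementary remark. For a map $L$ on $[0,1]$, let $Z(L)$ be the closed set of points at which $L$ is not locally constant. Consider the property

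(E) if $L$ is constant on an interval $(a,b)$, then it is constant on $[a,b]$.

Under (E), for every relatively open interval $J$ meeting $Z(L)$,
$$\text{each value of }L\text{ on }J\text{ is taken on }J\cap Z(L). \tag{2}$$
Indeed, $L$ is constant between $t\in J\setminus Z(L)$ and the first point of $Z(L)$ found when moving from $t$ towards a point of $J\cap Z(L)$.

**Theorem 3.3.** *Let $F$ be continuous and satisfy Assumption A2. If $F$ is not constant, then $Y$ is a separable reflexive Banach space.*

*Proof.* We assume (1).

*Step 1: $Y$ is separable.* Otherwise $1\in T_{\aleph_1,\varepsilon}$ for some $\varepsilon>0$. Let $t\in T_{\aleph_1,\varepsilon}$, with corresponding $r$-separated set $A$, and put $\gamma=(r-\varepsilon)/3$. By lower continuity, for each $a\in A$ there is $n(a)\in\mathbb N$ such that $F(s)$ meets $U\cap B(a,\gamma)$ whenever $|s-t|<1/n(a)$. Uncountably many points $a$ share the same value $n$. For $|s-t|<1/n$, the set $F(s)\cap U$ therefore contains an uncountable $(r-2\gamma)$-separated set. So $T_{\aleph_1,\varepsilon}$ is open, contrary to Lemma 3.1.

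*Step 2: $Y$ is complete.* In this step, balls and interiors are taken in the completion $\hat Y$. Let $\hat F(t)$ be the closure of $F(t)$ in $\hat Y$, and let $\hat U$ be the open ball with $\hat U\cap Y=U$. Since $F$ is H-u.c., $\hat F$ has closed graph. Hence
$$\tau(z)=\min\{t:z\in\hat F(t)\}\in(0,1]$$
is lower semicontinuous on $\hat U$, and its points of continuity form a residual subset of $\hat U$.

The sets $A_k=\{z\in\hat U:B(z,1/k)\subset\hat F(\tau(z))\}$ are nowhere dense. To see this, let $z\in A_k$ and let $V\subset\hat U\cap B(z,1/k)$ be an open neighbourhood of $z$. By the definition of $A_k$, $\tau=\tau(z)$ on $A_k\cap V$. The set $V$ meets $F(\tau(z))$, so by lower continuity it meets $F(s)$ for some $s<\tau(z)$. Then $V\cap\operatorname{int}\hat F(s)$ is a nonempty open set on which $\tau\le s$, and so it misses $A_k$.

Let $z\notin\bigcup_kA_k$ be a point of continuity of $\tau$, and put $t=\tau(z)$. As $z\notin\operatorname{int}\hat F(t)$, there are $z_n\in U\setminus F(t)$ with $z_n\to z$. We have $z_n\in F(\tau(z_n))$ and $\tau(z_n)\to t$, so $z\in Y$ by Lemma 2.2(i). Thus $Y$ is residual in $\hat U$. Consequently $Y$ meets $Y+v$ for every small $v\in\hat Y$, which gives $Y=\hat Y$.

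*Step 3: $Y$ is reflexive.* Otherwise there is $\Psi\in Y^{***}$ of norm one that vanishes on $Y$. Let $G(t)$ be the weak\* closure of $F(t)$ in $Y^{**}$. Then $G(t)\cap Y=F(t)$, and by Goldstine's theorem $\operatorname{int}F(t)$ lies in the norm interior of $G(t)$. For $\varepsilon>0$ put
$$L_\varepsilon(t)=\{\xi\in G(t):\Psi(\xi)>\varepsilon\}.$$
Taking weak\* closures in Lemma 2.2(ii), we obtain
$$L_\varepsilon(s)\subset L_\varepsilon(t)\quad\text{for }s\text{ near }t. \tag{3}$$

(a) *We may suppose that $L_\varepsilon$ has nonempty values for all small $\varepsilon$.* The sets $E_k=\{t:L_{1/k}(t)\ne\emptyset\}$ cover $[0,1]$, and they are closed by (3). By Baire's theorem, there are $k$ and a relatively open interval $J$ with $\emptyset\ne J\cap Z(F)\subset E_k$. Being continuous and closed-valued, $F$ satisfies (E), so $J\subset E_k$ by (2). We replace $[0,1]$ by a compact subinterval of $J$ on which $F$ is not constant, and consider $\varepsilon\le1/k$. We no longer use (1).

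(b) *$L_\varepsilon$ satisfies (E).* Let $L_\varepsilon\equiv L$ on an open interval $I$ with endpoint $c$. By (3), $L\subset L_\varepsilon(c)$. Suppose that $\xi\in L_\varepsilon(c)\setminus L$, and fix $t_0\in I$. Then $\xi\notin G(t_0)$. Since $L\ne\emptyset$, there is a ball $B(\zeta,r)\subset G(t_0)$ of $Y^{**}$ with $\Psi(\zeta)>\varepsilon$. For some $\lambda\in(0,1)$, the point $\beta=(1-\lambda)\zeta+\lambda\xi$ lies on the norm boundary of $G(t_0)$, and $\Psi(\beta)>\varepsilon$.

By Phelps' theorem, there are $\beta'\in G(t_0)$ and $\ell\in Y^*$ of norm one such that
$$\Psi(\beta')>\varepsilon,\qquad\|\beta'-\beta\|<(1-\lambda)r,\qquad\sigma:=\langle\beta',\ell\rangle=\max_{G(t_0)}\ell .$$
For $t\in I$, the convex sets $G(t)$ and $G(t_0)$ coincide near $\beta'$. So $\beta'$ is a local, and hence global, maximizer of $\ell$ on $G(t)$. By lower continuity, $\ell\le\sigma$ on $F(c)$, and therefore on $G(c)$. Thus $\langle\xi,\ell\rangle\le\sigma$, while $\langle\zeta,\ell\rangle\le\sigma-r$. It follows that $\langle\beta,\ell\rangle\le\sigma-(1-\lambda)r$, which contradicts the choice of $\beta'$.

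(c) *$L_\varepsilon$ is constant.* Suppose that $Z=Z(L_\varepsilon)\ne\emptyset$. By (3), $Z$ is the union of the sets
$$Z_n=\{t\in Z:L_\varepsilon(s)\subset L_\varepsilon(t)\text{ whenever }|s-t|<1/n\}.$$
By Baire's theorem, there are $n$ and a relatively open interval $J$ of length less than $1/n$ such that $J\cap Z_n$ is dense in $J\cap Z\ne\emptyset$. On $J\cap Z_n$ the map $L_\varepsilon$ has a single value $L$, and $L_\varepsilon(s)\subset L$ for all $s\in J$. By density and (3), equality holds on $J\cap Z$. By (b) and (2), it holds on $J$, which is impossible because $J$ meets $Z$.

By (c), the set $G(t)\cap\{\Psi>0\}$ does not depend on $t$. Its norm closure contains $\operatorname{int}F(t)$. Hence $\operatorname{int}F(t)\subset G(s)\cap Y=F(s)$ for all $s,t$, and $F$ is constant. This contradiction completes the proof. □

## 4. Cosmically continuous ordering maps

If $\mathcal K$ satisfies Assumption A1, then $F=\mathcal K(\cdot)\cap\mathbb B$ satisfies Assumption A2, and $F^c=(\mathcal K^c(\cdot)\cap\mathbb B)\cup\mathbb B^c$. So Theorem 3.2 has the following consequence.

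**Corollary 4.1.** *Let $Y$ be infinite dimensional, and let $\mathcal K$ be cosmically u.c. and satisfy Assumption A1. If $\mathcal K$ is cosmically H-l.c., or $\mathcal K^c$ is cosmically H-u.c., then $\mathcal K$ is constant.*

**Example 4.2.** Let $\ell\in Y^*$ have norm one, and consider the Bishop-Phelps cones $K_s=\{z:\|z\|\le s\,\ell(z)\}$, $s\ge2$. Choose $e\in\mathbb S$ with $\ell(e)\ge3/4$. If $z\in K_s\cap\mathbb B$ and $r\ge2$, then $z+2|s-r|e\in K_r$. It follows that $\mathcal K(y)=K_{2+\|y\|}$ is cosmically H-continuous. It is not constant, so in infinite dimensions it is not cosmically u.c.

We now construct cones that grow, at each instant, near a single ray. We work with sublinear functions. For such a function $p$, let
$$\Delta_p(u,z)=p(u)+p(z)-p(u+z)\ge0 .$$
In the next four statements, **$Y$ is separable and reflexive**.

**Lemma 4.3.** *There is an equivalent norm $N\le\|\cdot\|$ with the following property. If $\mathbb S\supset R_1\supset R_2\supset\cdots$, $u_k\in R_k$ and $\sup_{z\in R_k}\Delta_N(u_k,z)\to0$, then $\operatorname{diam}R_k\to0$.*

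*Proof.* By [9, Corollary 3.1], there is an equivalent norm $N_1$ such that every bounded sequence with $\lim_k\lim_jN_1(x_k+x_j)=2\lim_kN_1(x_k)$ converges. By Kadec's theorem [15, Chapter II], there is an equivalent locally uniformly rotund norm $N_2$. This means that $N_2(x_k)=N_2(x)=1$ and $N_2(x+x_k)\to2$ imply $x_k\to x$. Let $N$ be a small positive multiple of $N_1+N_2$.

For $i=1,2$, the triangle inequality gives
$$\Delta_{N_i}(u,z)\ge\min\{N_i(u),N_i(z)\}\Big(2-N_i\Big(\frac{u}{N_i(u)}+\frac{z}{N_i(z)}\Big)\Big).$$
So, for $u=u_k$, the last factor tends to $0$ uniformly in $z\in R_k$.

Take $i=1$ and $z=u_j$ with $j\ge k$, and pass to a subsequence for which the inner limits exist. Then $u_k/N_1(u_k)$ converges, so $u_k\to u\in\mathbb S$. Taking now $i=2$, we get $z_k\to u$ for any choice of $z_k\in R_k$ along this subsequence. As the sets are nested, the conclusion follows. □

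Fix this norm $N$. We call a continuous sublinear function $p$ *round* if $p-\theta N$ is sublinear for some $\theta>0$. For $p\ge q$, put
$$R(p,q)=\{z\in\mathbb S:q(z)<p(z)\}.$$
We call the pair $(p,q)$ *$\delta$-small* if $R(p,q)$ is empty, or contains a point $u$ with $\Delta_N(u,z)\le\delta$ for all $z\in R(p,q)$. Note that all sublinear functions below a given continuous one have a common Lipschitz constant.

**Lemma 4.4.** *Let $p\ge q$ be round and let $\delta>0$. There are $m\ge1$ and round functions $h_{i,n}$, $0\le i<m$, $n\ge0$, with the following properties, where $p_i=(1-\frac im)p+\frac imq$:*

*(i) $h_{i,0}=p_i$, and $h_{i,n}$ decreases pointwise to $p_{i+1}$ as $n\to\infty$;*

*(ii) each pair $(h_{i,n},h_{i,n+1})$ is $\delta$-small.*

*Proof.* Choose $\theta>0$ such that $p-\theta N$ and $q-\theta N$ are sublinear. Choose $m$ such that $(p-q)/m\le\theta\delta/2$ on $\mathbb S$. Let $(u_n)_{n\ge0}$ run through a countable dense subset of $\mathbb S$, visiting each of its points infinitely often. Starting from $h_{i,0}=p_i$, define
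$$\tilde h_{i,n}(z)=\inf_{s\ge0}\{h_{i,n}(z-su_n)+s\,p_{i+1}(u_n)\},\qquad h_{i,n+1}=\tfrac12(h_{i,n}+\tilde h_{i,n}).$$
By induction and the sublinearity of $p_{i+1}$,
$$p_{i+1}\le\tilde h_{i,n}\le h_{i,n}\le p_i,\qquad\tilde h_{i,n}(u_n)=p_{i+1}(u_n).$$
The function $\tilde h_{i,n}$ is sublinear, being a finite infimal convolution of sublinear functions. Hence $h_{i,n+1}$ is round. At step $n$, the difference $h_{i,n}-p_{i+1}$ is halved at $u_n$. So it tends to zero on a dense subset of $\mathbb S$, and therefore everywhere. This proves (i).

For (ii), write $h=h_{i,n}$ and $u=u_n$, and let $z\in R(h,h_{i,n+1})$. There is $s>0$ with $h(z-su)+s\,p_{i+1}(u)<h(z)$. By convexity,
$$h(z+u)-h(z)\ge\frac{h(z)-h(z-su)}{s}>p_{i+1}(u). \tag{4}$$
Since $h(u)\ge h(z+u)-h(z)$, we get $h(u)>p_{i+1}(u)$, that is, $u\in R(h,h_{i,n+1})$. Moreover, (4) yields
$$p_i(z+u)\ge h(z+u)>p_{i+1}(z)+p_{i+1}(u)\ge p_i(z)+p_i(u)-\theta\delta .$$
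As $p_i-\theta N$ is sublinear, $\theta\Delta_N(u,z)\le\Delta_{p_i}(u,z)<\theta\delta$. □

**Proposition 4.5.** *Let $p$ be round and let $q\le p$ be sublinear. There is a nonincreasing family $(h_t)_{t\in[0,1]}$ of sublinear functions, with $h_0=p$ and $h_1=q$, such that*

*(i) $(t,z)\mapsto h_t(z)$ is continuous;*

*(ii) for each $t<1$, $\operatorname{diam}R(h_t,h_s)\to0$ as $s\downarrow t$ (with $\operatorname{diam}\emptyset=0$).*

*Proof.* We define successively finer partitions $\mathcal P_k$ of $[0,1)$ into intervals $[a,b)$, with a round function attached to each endpoint. The endpoints of $\mathcal P_0$ are the points $1-2^{-j}$, $j\ge0$, with functions $2^{-j}p+(1-2^{-j})q$.

Given $[a,b)\in\mathcal P_{k-1}$, apply Lemma 4.4 to $(h_a,h_b)$ with $\delta=1/k$. Attach $h_{i,n}$ to the point
$$t_{i,n}=a+(b-a)\frac{i+1-2^{-n}}{m}.$$
The intervals $[t_{i,n},t_{i,n+1})$ partition $[a,b)$, and we let $\mathcal P_k$ consist of all intervals obtained in this way. Their lengths are at most $2^{-k}$.

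The set $E$ of all endpoints is dense in $[0,1]$, and $t\mapsto h_t$ is nonincreasing on $E$. When a point $t\in E\setminus\{0\}$ first appears, it is either the right endpoint of an interval or a point $t_{i,0}$ with $i\ge1$. In both cases Lemma 4.4(i) gives
$$h_t=\inf\{h_a:a\in E,\ a<t\}.$$
We use this formula to define $h_t$ for all $t\in(0,1]$. We obtain a nonincreasing family of sublinear functions, pointwise continuous from the left, with $h_1=q$.

Fix $t<1$. Let $t\in[a_k,b_k)\in\mathcal P_k$ and $R_k=R(h_{a_k},h_{b_k})$. The sets $R_k$ decrease, and $(h_{a_k},h_{b_k})$ is $1/k$-small. Either some $R_k$ is empty or Lemma 4.3 applies, so $\operatorname{diam}R_k\to0$. Since $R(h_t,h_s)\subset R_k$ for $t\le s\le b_k$, (ii) follows.

Finally, let $h_{t+}=\lim_{s\downarrow t}h_s$. By (ii), the relatively open set $R(h_t,h_{t+})\subset\mathbb S$ has at most one point. As $\dim Y\ge2$, it is empty, so $h_{t+}=h_t$. The common Lipschitz constant now gives (i). □

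**Lemma 4.6.** *Let $(h^i_t)$, $i=1,\dots,k$, be families as in Proposition 4.5. Let $T$ be a metric space, let $\varphi_i:T\to[0,1]$ be continuous, and put $H_v=\max_ih^i_{\varphi_i(v)}$. If every $H_v$ takes a negative value, then $v\mapsto\{H_v\le0\}$ has values in $\mathcal C(Y)$ and is cosmically continuous.*

*Proof.* The function $(v,z)\mapsto H_v(z)$ is continuous. Fix $v$ and $e\in\mathbb B$ with $H_v(e)<0$. Then $H_v(-e)>0$, so $K=\{H_v\le0\}\in\mathcal C(Y)$.

For $z\in K\cap\mathbb B$ and $\lambda\in(0,1)$, we have $H_w((1-\lambda)z+\lambda e)<0$ for $w=v$, and hence for $w$ near $v$. This proves cosmic lower continuity.

If cosmic upper continuity fails at $v$, there are an open set $O\supset K\cap\mathbb B$ and sequences $v_n\to v$, $z_n\in\mathbb B\setminus O$ with $H_{v_n}(z_n)\le0<H_v(z_n)$. Along a subsequence, $h^i_{\varphi_i(v)}(z_n)>0$ for a fixed $i$. Then $\varphi_i(v_n)>\varphi_i(v)$ and
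$$z_n/\|z_n\|\in R\big(h^i_{\varphi_i(v)},h^i_{\varphi_i(v_n)}\big).$$
By Proposition 4.5(ii), these unit vectors form a Cauchy sequence. So a subsequence of $(z_n)$ converges to some $z\in\mathbb B\setminus O$. But $H_v(z)\le0$, a contradiction. □

We can now prove the main result.

**Theorem 4.7.** *Let $Y$ be a normed space with $\dim Y\ge2$, and consider ordering maps satisfying Assumption A1. The following statements are equivalent:*

*(i) $Y$ is separable and reflexive.*

*(ii) There is a nonconstant cosmically continuous ordering map.*

*(iii) Any two cones of $\mathcal C(Y)$ are values of one cosmically continuous ordering map.*

*(iv) For every cosmically H-continuous ordering map $\mathcal K$ and every $\varepsilon\in(0,1)$, there is a cosmically continuous ordering map $\mathcal K_\varepsilon$ such that*
$$\mathcal K_\varepsilon(y)\subset\mathcal K(y)\quad\text{and}\quad d_{\mathbb B}(\mathcal K_\varepsilon(y),\mathcal K(y))\le\varepsilon,\qquad\forall y\in Y.$$

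*Proof.* The implication (iii) ⇒ (ii) is clear. So is (iv) ⇒ (ii), since the map of Example 4.2 is not a uniform limit of constant maps. Theorem 3.3, applied to $\mathcal K(\cdot)\cap\mathbb B$, gives (ii) ⇒ (i).

(i) ⇒ (iii). Suppose first that $K_0,K_1\in\mathcal C(Y)$ have a common interior point. For small $\theta>0$, the round function $p=\max\{D_{K_0},D_{K_1}\}+\theta N$ is negative at that point. By Proposition 4.5 with $q=D_{K_j}$ and Lemma 4.6, the cone $\{p\le0\}$ is joined to each $K_j$ by a cosmically continuous path in $\mathcal C(Y)$.

In general, choose linearly independent points $e_j\in\operatorname{int}K_j$, and pass through a half-space in $\mathcal C(Y)$ that has both points in its interior. By concatenation we obtain a path $\Gamma:[0,1]\to\mathcal C(Y)$ from $K_0$ to $K_1$. Put $\mathcal K(y)=\Gamma(\min\{\|y\|,1\})$.

(i) ⇒ (iv). Write $D_y=D_{\mathcal K(y)}$, $\rho(y)=-\inf_{\mathbb B}D_y>0$ and $\theta(y)=\varepsilon\rho(y)/8$. By Lemma 2.3, $D_y$ depends continuously on $y$, uniformly on $\mathbb B$. In particular, $\theta$ is continuous. Put $p_w=D_w+2\theta(w)N$. Each $w\in Y$ has an open neighbourhood $U_w$ such that
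$$D_w\le D_y+\theta(y)N\le p_w\le D_y+3\theta(y)N,\qquad\forall y\in U_w. \tag{5}$$

Take a locally finite partition of unity $(\psi_i)$ with $\operatorname{supp}\psi_i\subset U_{w_i}$, and put $\varphi_i=1-\psi_i/\max_j\psi_j$. Let $(h^i_t)$ be the family from $p_{w_i}$ to $D_{w_i}$ given by Proposition 4.5. Define
$$H_y=\max\{h^i_{\varphi_i(y)}:y\in\operatorname{supp}\psi_i\},\qquad\mathcal K_\varepsilon(y)=\{H_y\le0\}.$$
At each $y$ some $\varphi_i$ vanishes, so (5) gives
$$D_y+\theta(y)N\le H_y\le D_y+3\theta(y)N. \tag{6}$$

In particular, $\mathcal K_\varepsilon(y)\subset\mathcal K(y)$. Choose $e\in\mathbb B$ with $D_y(e)<-3\rho(y)/4$. For $z\in\mathcal K(y)\cap\mathbb B$, the point $z'=(1-\frac\varepsilon2)z+\frac\varepsilon2e\in\mathbb B$ satisfies $\|z-z'\|\le\varepsilon$, and $H_y(z')<0$ by (6). This proves the distance estimate, and shows that $H_y$ takes a negative value.

Fix $y_0$ and let $I_0=\{i:y_0\in\operatorname{supp}\psi_i\}$, a finite set. Take a neighbourhood $V\subset\bigcap_{i\in I_0}U_{w_i}$ of $y_0$ that meets no other support. If $y\in V$, $i\in I_0$ and $y\notin\operatorname{supp}\psi_i$, then $h^i_{\varphi_i(y)}=D_{w_i}\le H_y$ by (5) and (6). Hence $H_y=\max_{i\in I_0}h^i_{\varphi_i(y)}$ on $V$, and Lemma 4.6 applies. □

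**Remark 1.** (i) Solidity cannot be omitted. In any normed space, $y\mapsto\mathbb R_+u(y)$ is cosmically continuous whenever $u:Y\to\mathbb S$ is continuous.

(ii) Theorems 3.3 and 4.7 also give a statement without cones. The family of bounded closed convex solid subsets of $Y$, with the Vietoris topology, contains a nonconstant path if and only if $Y$ is separable and reflexive.

## 5. Convergence of the sets of weak minimal solutions

For sets $S_n\subset X$, let $\operatorname{Li}S_n$ be the set of limits of sequences $x_n\in S_n$, and let $\operatorname{Ls}S_n$ be the set of limits of sequences $x_k\in S_{n_k}$ with $n_k\to\infty$. We write $S_n\xrightarrow{K}S$ if $\operatorname{Ls}S_n\subset S\subset\operatorname{Li}S_n$.

Theorems 4.8 and 5.2 of [4] assume that $\mathcal K$ and $\mathcal K^c$ are cosmically H-continuous. In infinite dimensions and under Assumption A1, replacing both hypotheses by cosmic continuity leaves only constant maps, by Corollary 4.1. The next theorem settles what happens when cosmic continuity is required of $\mathcal K$ alone.

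**Theorem 5.1.** *Let $\dim Y\ge2$. The following statements are equivalent:*

*(i) For every cosmically continuous $\mathcal K$ satisfying Assumption A1 and every $b\in Y$, the function $g_b^{\mathcal K}$ is continuous.*

*(ii) For every such $\mathcal K$, every normed space $X$, every continuous $f:X\to Y$ and all nonempty sets $S_n\xrightarrow{K}S$ in $X$,*
$$\operatorname{Ls}W(f,S_n)\subset W(f,S). \tag{7}$$

*(iii) $Y$ is finite dimensional, or nonseparable, or nonreflexive.*

*Proof.* (iii) ⇒ (i). The map $\mathcal K$ is cosmically H-continuous. This follows from compactness if $\dim Y<\infty$, and otherwise $\mathcal K$ is constant by Theorem 4.7. It remains to note that, by Lemma 2.3,
$$|g_b^{\mathcal K}(y)-g_b^{\mathcal K}(y_0)|\le\|y-y_0\|+3\,d_{\mathbb B}(\mathcal K(y),\mathcal K(y_0))\|b-y_0\| .$$

(i) ⇒ (ii). We argue as in [4, Section 5]. Since $g_b^{\mathcal K}(y)$ is 1-Lipschitz in $b$, it is jointly continuous in $(b,y)$. Let $x_k\in W(f,S_{n_k})$ converge to $x_0$, so that $x_0\in S$. Given $x\in S$, choose $x'_k\in S_{n_k}$ with $x'_k\to x$. Passing to the limit in $g^{\mathcal K}_{f(x_k)}(f(x'_k))\ge0$, we obtain $x_0\in W(f,S)$.

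(ii) ⇒ (iii). Let $Y$ be infinite dimensional, separable and reflexive. Fix any $K\in\mathcal C(Y)$ and $b\in\mathbb S\cap\operatorname{int}K$. Choose $\ell_n\in Y^*$ of norm one, vanishing at $b$ and at the first $n$ terms of a fixed dense sequence. Then $\ell_n\to0$ pointwise. Choose $v_n\in\mathbb B$ with $\ell_n(v_n)\le-1/2$, and put
$$p_n=\max\{D_K,\ell_n\}+\tfrac1nN,\qquad C_n=\{p_n\le0\}\subset K .$$
Since $p_n(b)>0$, we have $b\notin C_n$.

For $z\in\operatorname{int}K$ and $0<\delta<-D_K(z)$,
$$\limsup_np_n(z+\delta v_n)\le\max\{D_K(z)+\delta,-\delta/2\}<0 .$$
Hence, after discarding finitely many indices, every $p_n$ takes a negative value. The same estimate and the density of $\operatorname{int}(K\cap\mathbb B)$ in $K\cap\mathbb B$ give
$$d(z,C_n\cap\mathbb B)\to0,\qquad\forall z\in K\cap\mathbb B. \tag{8}$$

Proposition 4.5 and Lemma 4.6 provide cosmically continuous paths $\Gamma_n:[0,1]\to\mathcal C(Y)$ with $\Gamma_n(0)=C_n\subset\Gamma_n(t)\subset K=\Gamma_n(1)$. Let $s_n=4^{-n}$ and define
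$$\mathcal K(y)=\begin{cases}\Gamma_n\big(2\,\big|\|y\|/s_n-1\big|\big)&\text{if }s_n/2\le\|y\|\le3s_n/2\text{ for some }n,\\ K&\text{otherwise.}\end{cases}$$
The annuli are disjoint and accumulate only at $0$, so $\mathcal K$ is cosmically continuous on $Y\setminus\{0\}$. At $0$, it is cosmically u.c. because $\mathcal K(y)\subset\mathcal K(0)$, and cosmically l.c. by (8).

For $y_n=-s_nb$ we have $\mathcal K(y_n)=C_n$, and therefore
$$g_b^{\mathcal K}(y_n)=(1+s_n)D_{C_n}(b)>0,\qquad g_b^{\mathcal K}(0)=D_K(b)<0 .$$
Let $X=Y$, let $f$ be the identity, and take $S_n=\{y_n,b\}$ and $S=\{0,b\}$. Then $S_n\xrightarrow{K}S$ and $b\in W(f,S_n)$ for all $n$, but $b\notin W(f,S)$. So (ii) fails. □

**Remark 2.** The maps $\mathcal K_\varepsilon$ constructed in the proof of Theorem 4.7 do satisfy (7). Indeed, $\operatorname{int}\mathcal K_\varepsilon(y)=\{H_y<0\}$, so the continuous function $(b,y)\mapsto H_y(b-y)$ can replace $g_b^{\mathcal K}(y)$ in the proof of (i) ⇒ (ii). In infinite dimensions, Corollary 4.1 shows that none of these maps is covered by [4, Theorem 5.2] unless it is constant.

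## 6. Conclusions

For proper closed convex solid cones in dimension at least two, truncation by the unit ball removes the rigidity of Berge continuity exactly in the separable reflexive spaces. If such a space is infinite dimensional, a nonconstant ordering map cannot be both cosmically continuous and cosmically H-continuous, although maps of the first kind approximate uniformly those of the second. These are also the only spaces in which cosmic continuity fails to guarantee the continuity of the scalarization and the upper convergence of weak minimal solutions. It would be of interest to study the same questions for solid cones that are not convex, and for upper continuity with respect to the weak topology.
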